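\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\Du}{\Delta_{\mathrm u}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Source-Channel Secrecy with Causal Disclosure\\ Against an Unknown Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of a memoryless source over a wiretap channel is considered, with finite alphabets and source entropy below the capacity of the main channel. Secrecy is measured by the distortion of an eavesdropper who sees each source symbol after estimating it. The lower bound of Schieler, Song, Cuff, and Poor is raised, and is extended to a stronger adversary. Her memoryless channel is unknown to the transmitter and may vary with time, though not adaptively. She chooses the order of disclosure adaptively, provided that all but $o(n)$ of the positions she selects are adjacent to one already disclosed. For Hamming distortion or a binary source, and a binary-input symmetric main channel, one code is optimal simultaneously against all noisier symmetric eavesdroppers. For general distortion measures, the region of simultaneous payoffs is determined for a degraded chain of eavesdroppers when the main channel is less noisy than all of them except possibly the strongest. Examples show that uncertainty among $K$ channels can cost a factor approaching $K$, and that $o(n)$ cannot be replaced by $\delta n$ for any $\delta>0$.
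\end{abstract}

\section{Introduction}
A transmitter (Alice) and a receiver (Bob) can draw their advantage over an eavesdropper (Eve) from a shared key \cite{Shannon} or from a noisy broadcast channel \cite{Wyner,CK}. When the advantage is too small to hide everything, one has to decide how partial secrecy should be scored. Yamamoto \cite{Yamamoto} used Eve's distortion, which is called the payoff. Cuff \cite{Cuff2010} let Eve also see the past of the source, and the resulting theory for shared key was developed by Schieler and Cuff \cite{SC}.

Schieler, Song, Cuff, and Poor \cite{SSCP} brought this causal disclosure model to the wiretap channel $P_{Y,Z|X}$. For a source $S$ and a value function $\pi$, write
\[
\phi(U)=\min_{t(u)}\Ebb[\pi(S,t(U))],\qquad \Pi_{\max}=\min_t\Ebb[\pi(S,t)].
\]
Their main result \cite[Thm.~2]{SSCP} is that $\alpha\Pi_{\max}+(1-\alpha)\phi(U)$ is achievable if a Markov chain $V-W-X-(Y,Z)$ satisfies
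\begin{equation}\label{old}
I(S;U)<I(V;Y),\qquad H(S|U)<I(W;Y|V)-I(W;Z|V),
\end{equation}
where $\alpha=[I(V;Y)-I(V;Z)]^+/I(S;U)$, which we read as capped at $1$. Song, Cuff, and Poor \cite{Hybrid} improved this bound by hybrid coding and extended it to lossy transmission.

Both bounds concern one known eavesdropper channel and disclosure from left to right. An adversary has no reason to report her channel, however, and she may be able to influence which symbols come to light first. In this paper the designer knows neither. We call a disclosure a \emph{jump} if no adjacent symbol has been disclosed before it. Assuming that $H(S)$ is below the capacity of Bob's channel, we prove the following.
\begin{itemize}
\item One code gives an explicit payoff against every nonadaptive sequence of memoryless eavesdropper channels and every adaptive order within a given budget of $o(n)$ jumps. The payoff holds with high probability. It contains the bound of \cite{SSCP} and can strictly exceed it (Theorem~\ref{main}).
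\item For Hamming distortion or a binary source, over binary-input symmetric channels with Bob less noisy than Eve, this code does as well as any code that is told both the channel and the order (Theorem~\ref{refine} and Corollary~\ref{sym}).
\item For any value functions, the bound gives the exact region of simultaneous payoffs against $K$ successively degraded eavesdroppers, if Bob is less noisy than the last $K-1$ (Theorem~\ref{region}).
\item Uncertainty among $K$ channels can cost a factor approaching $K$ (Theorem~\ref{factor}), and any linear number of jumps can lower the payoff (Theorem~\ref{jumps}).
\end{itemize}

Several ingredients are known. Our channel code is a multilevel security embedding code in the sense of Ly, Liu, and Blankenship \cite{LLB}, where less sensitive messages act as the randomization for more sensitive ones; see also \cite{KYO}. The channel assumptions of Theorem~\ref{region} are modeled on \cite[Thm.~3]{LLB}. Random interleaving against a varying channel is in the spirit of Ahlswede \cite{Ahlswede}. The source code is a successive refinement version \cite{EC} of the code in \cite{Cuff2010,SC}, analyzed by soft covering \cite{Synthesis}. Secrecy is passed between blocks in \cite{ChiaElGamal}, and layers are staggered in time in \cite{Foschini}.

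The difficulty is that disclosure exposes the very messages that serve as randomization. Our main device is the two-sided linking rule \eqref{link} between the source code and the channel code. It makes each channel word give up its contents in the same sequence, most protected first, whichever side Eve approaches from and however strong her channel is.

\section{Problem Statement}
All alphabets are finite, logarithms are binary, $h(\cdot)$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. The source $S^n$ is i.i.d.\ according to $P_S$. Bob's memoryless channel $P_{Y|X}$ has capacity $C$, and we assume throughout that
\[
H(S)<C.
\]
Eve receives $Z^n$ through $Q^n=\prod_{i=1}^nQ_i(z_i|x_i)$. The channels $Q_i$ and their output alphabets are arbitrary. They may depend on the code, but they are fixed before transmission.

\begin{defn}
A code of blocklength $n$ is a stochastic encoder $P_{X^n|S^n}$ together with a decoder $\hat S^n=g(Y^n)$. Its error probability is $\Pbb[\hat S^n\ne S^n]$. Alice and Bob share no randomness, and Eve knows the code.
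\end{defn}

\begin{defn}
An attack has $n$ steps. In step $i$, Eve selects an undisclosed position $J_i$ and an action $T_i\in\Tcal$, using $Z^n$, the symbols $S_{J_1},\dots,S_{J_{i-1}}$, and private randomness. Then $S_{J_i}$ is disclosed. The step is a jump if neither $J_i-1$ nor $J_i+1$ was disclosed earlier. A $\kappa$-attack makes at most $\kappa$ jumps, whatever its inputs. For a value function $\pi:\Scal\times\Tcal\to[0,1]$, the payoff is $\frac1n\sum_i\pi(S_{J_i},T_i)$.
\end{defn}

The attacks of \cite{SSCP} have $J_i=i$ and make one jump. A $\kappa$-attack can start $\kappa$ intervals and grow them at either end, in any interleaving.

\begin{defn}
A code $(\kappa,\eps)$-guarantees $\Pi$ against $(Q^n,\pi)$ if, under every $\kappa$-attack, the payoff is at least $\Pi-\eps$ with probability at least $1-\eps$.
\end{defn}

Disclosing Bob's symbols in place of the source symbols changes this probability by at most the error probability.

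\begin{defn}
Fix time-invariant channels $Q^{(1)},\dots,Q^{(K)}$ and value functions $\pi_1,\dots,\pi_K$. The vector $(\Pi_1,\dots,\Pi_K)$ is achievable if, for each $\eps>0$ and all large $n$, there is a code with error probability at most $\eps$ whose expected payoff against $(Q^{(j)},\pi_j)$ is at least $\Pi_j-\eps$, for every $j$ and every attack with $J_i=i$. It is robustly achievable if, for each sequence $\kappa_n=o(n)$, the code can be chosen to also $(\kappa_n,\eps)$-guarantee every $\Pi_j$.
\end{defn}

\section{Lower Bound}\label{lower}
Fix $P_VP_{W|V}P_{X|W}$. A bar denotes an average over Eve's channels. For example, $\bar I(W;Z)=\frac1n\sum_iI(W;Z_i)$, where $Z_i$ is the output of $Q_i$ with input $X$. Define
\[
\Dc=I(W;Y|V)-\bar I(W;Z|V),\qquad \Du=I(W;Y)-\bar I(W;Z),\qquad \Delta(Q^n)=\max\{0,\Dc,\Du\}.
\]

\begin{thm}\label{main}
Fix a Markov chain $S-U_1-\cdots-U_K$ and a distribution $P_VP_{W|V}P_{X|W}$ with $H(S)\le I(W;Y)$. Let $\kappa_n=o(n)$ and $\eps>0$. For all large $n$ there is one code, with error probability at most $\eps$, that has the following property. For every $Q^n$, every $\pi$, and every $j$ with
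\[
H(S|U_j)\le\Delta(Q^n),
\]
the code $(\kappa_n,\eps)$-guarantees $\phi(U_j)$ against $(Q^n,\pi)$.
\end{thm}

To recover \cite[Thm.~2]{SSCP}, take variables satisfying \eqref{old} and let $U_1$ be $U$ erased with probability $\alpha$. Then $H(S)<I(W;Y)$,
\begin{equation}\label{recover}
H(S|U_1)=H(S|U)+\alpha I(S;U)\le\max\{\Dc,\Du\},
\end{equation}
and $\phi(U_1)=\alpha\Pi_{\max}+(1-\alpha)\phi(U)$.

The theorem also covers orders with many jumps, if they come from a short list.

\begin{cor}
For each $n$, fix a list of $k_n$ arbitrary orders, where $2^{k_n}=o(\log n)$. The conclusion of Theorem~\ref{main} holds, with a code depending on the list, when $\kappa_n$-attacks are replaced by attacks that follow a listed order. Eve may select the order after seeing $Z^n$.
\end{cor}
\begin{proof}
Any $N$ distinct numbers contain a monotone subsequence of length at least $\sqrt N$ \cite{ES}. Hence any $N$ positions contain at least $N^{2^{-k_n}}$ on which every listed order is monotone. Remove such sets until fewer than $\sqrt n$ positions remain, and treat those as singletons. This gives at most $n^{1-2^{-k_n-1}}+\sqrt n=o(n)$ parts. Permute the source so that the parts become intervals, keeping the order within each part, and apply Theorem~\ref{main}. Each listed order now jumps at most once per part.
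\end{proof}

The rest of this section proves Theorem~\ref{main}. Put $U_0=S$ and $L=K+1$, let $U_L$ be constant, and write $r_\ell=H(S|U_\ell)$. A level with $r_j=0$ needs no protection: $\phi(U_j)=\Ebb[\min_t\pi(S,t)]$, every attack pays at least $\frac1n\sum_p\min_t\pi(S_p,t)$, and the type of $S^n$ converges to $P_S$.

For the other levels we create slack by two perturbations. Each takes place on an independent event whose indicator is appended to the auxiliary variables concerned.
\begin{itemize}
\item[(P1)] With probability $\lambda$, replace all of $U_1,\dots,U_K$ by $S$. This multiplies $r_1,\dots,r_K$ by $1-\lambda$ and lowers each $\phi(U_j)$ by at most $\lambda$.
\item[(P2)] With probability $\lambda'$, let $V=W=X$ have a capacity-achieving distribution. The new $I(W;Y)$ is at least $(1-\lambda')I(W;Y)+\lambda'C$. Each information term in $\Dc$ and $\Du$ moves by at most $h(\lambda')+\lambda'\log|\Xcal|$, for every $Q^n$.
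\end{itemize}
Take $\lambda$ small and then $\lambda'$ much smaller. It is then enough to treat, for a fixed $\beta>0$, the pairs $(j,Q^n)$ such that
\begin{equation}\label{slack}
H(S)+8\beta\le I(W;Y),\qquad r_j+8\beta\le\max\{\Dc,\Du\}.
\end{equation}

Cut the source into blocks $S(1),\dots,S(B)$ of length $m$, where $m$ is large but stays fixed as $n\to\infty$. We take $n=mB$. For other $n$, Alice appends fewer than $m$ dummy source symbols, regarded as disclosed last, which changes the counts below by a bounded amount. The symbol $\eta$ denotes a quantity that tends to zero as $m\to\infty$ and does not depend on $n$, $Q^n$, or $\pi$. Set
\[
n_\ell=\lceil m(r_\ell-r_{\ell-1}+\beta/L)\rceil,\qquad \ell=1,\dots,L.
\]
For large $m$ and every $j\le L$,
\begin{equation}\label{prefix}
n_1+\dots+n_j\le m(r_j+2\beta).
\end{equation}

\subsection{Channel Code}
The channel code carries packets $F(c)=(F_1(c),\dots,F_L(c))$ for $c=1-L,\dots,B+L$. The field $F_\ell(c)$ has $n_\ell$ bits. Fix $\gamma\in(0,1)$ with $\gamma\log|\Xcal|\le\beta$, and put
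\[
m'=\lfloor(1-\gamma)m\rfloor,\qquad a=\lceil m(I(W;Y)-2\beta)\rceil,\qquad a_1=\lceil m[I(W;Y|V)-2\beta]^+\rceil.
\]
Alice draws a superposition codebook of length $m'$. It has $2^{a-a_1}$ cloud centers generated from $P_V$, each with $2^{a_1}$ satellites generated from $P_{W|V}$. To send a packet, she writes its fields in order and appends fresh uniform bits to reach length $a$, which is possible by \eqref{slack} and \eqref{prefix}. The first $a_1$ bits select the satellite and the rest select the cloud. She passes the selected word through $P_{X|W}$.

The first $m'(B+2L)$ channel uses are arranged in $m'$ rows of length $B+2L$. Alice draws independent uniform cyclic shifts $\sigma_1,\dots,\sigma_{m'}$ and sends letter $\nu$ of packet $c$ in row $\nu$, column $c+\sigma_\nu$. Let $Z(c)$ be Eve's outputs at the positions of packet $c$.

The codebook and the shifts form a seed $\Omega$. Since $m$ is fixed, $\Omega$ can be described with $O(\log n)$ bits. It will be sent without protection.

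\begin{lemma}\label{channel}
Let the packets be i.i.d.\ uniform and independent of $\Omega$. Using $\Omega$, Bob can decode each packet with average error probability at most $\eta$. If $(j,Q^n)$ satisfies \eqref{slack}, then for every $c$,
\[
\Ebb\big\|P_{F_{\le j}(c)|\Omega,Z(c)}-\mathrm{Unif}\big\|\le\eta.
\]
\end{lemma}
\begin{proof}
As $m\to\infty$, the limit of $a/m'$ is below $I(W;Y)$. Either $a_1=0$ or the limit of $a_1/m'$ is below $I(W;Y|V)$. These are the standard conditions for decoding both indices of a random superposition code \cite[Ch.~5]{EGK}.

For secrecy, fix $c$. Let $\tilde Z_\nu$ consist of $\sigma_\nu$ and letter $\nu$ of $Z(c)$. Because the shifts are independent, the word reaches $\tilde Z^{m'}$ through a product channel. Its $\nu$th factor is a uniformly chosen channel from row $\nu$, with the choice revealed. Therefore
\[
\sum_\nu I(W;\tilde Z_\nu|V)\le\frac{n}{B+2L}\,\bar I(W;Z|V)\le m\bar I(W;Z|V),
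\]
and the same holds for $I(V;\cdot)$ and $I(W;\cdot)$. Fix a value $f$ of $F_{\le j}(c)$. Call the other bits of the $a$-bit word free; they are uniform. We use Lemma~\ref{cover}, proved at the end of this section, with $t=m\beta/2$.

Suppose first that $\Dc\ge r_j+5\beta$. By \eqref{prefix}, all cloud bits and at least $m(\bar I(W;Z|V)+\beta)$ satellite bits are free. Apply part (a) in each cloud. The law of $\tilde Z^{m'}$ given $f$ is then close to the average of $P_{\tilde Z^{m'}|V^{m'}}$ over the cloud centers.

Otherwise $\Du\ge r_j+8\beta$ and $I(V;Y)-\bar I(V;Z)=\Du-\Dc>3\beta$. There are then at least $m(\bar I(W;Z)+\beta)$ free bits, and
\[
a-a_1\ge m(I(V;Y)-2\beta)\ge m(\bar I(V;Z)+\beta).
\]
The number of free cloud bits is the smaller of $a-a_1$ and the number of free bits, so it is at least $m(\bar I(V;Z)+\beta)$. By part (b), the law of $\tilde Z^{m'}$ given $f$ is close to $\prod_\nu P_{\tilde Z_\nu}$.

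In both cases the approximating law does not depend on $f$, and the distance is at most $\eta/2$ in expectation over the codebook. By the triangle inequality, the joint law of $F_{\le j}(c)$ and $\tilde Z^{m'}$ given the codebook is within $\eta$ of the product of its marginals, in expectation. This is the claim.
\end{proof}

\subsection{Source Code}
Let $M=(M_1,\dots,M_L)$ be uniform, where $M_\ell$ has $n_\ell$ bits, and denote its values by $\mu$. The source codebook is a tree. For $0\le\ell\le L$, it assigns a length-$m$ word $u_\ell(\mu_{>\ell})$ over the alphabet of $U_\ell$ to each $\mu_{>\ell}$. Let $D_\ell(\mu_{>\ell})$ be the product law on $\Scal^m$ obtained by passing this word through $P_{S|U_\ell}$. Thus $D_0(\mu)$ is the point mass at $u_0(\mu)$, and $D_L=P_S^m$.

\begin{lemma}\label{source}
There is a codebook with the following properties for each $1\le j\le L$.
\begin{enumerate}
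\item The expected distance between the type of $u_j(M_{>j})$ and $P_{U_j}$ is at most $\eta$.
\item There is a kernel $\Lambda_j(s^m|\mu)$ whose average over $\mu_{\le j}$ equals $D_j(\mu_{>j})$ exactly, and $\Ebb[\Lambda_j(u_0(M)|M)]\ge1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting from the constant word $u_L$, generate the $2^{n_\ell}$ children of each word at level $\ell$ independently through $P_{U_{\ell-1}|U_\ell}$. Each word at level $j$ is marginally i.i.d.\ $P_{U_j}$, so the quantity in 1) vanishes in expectation.

The Markov property gives $I(U_{\ell-1};S|U_\ell)=r_\ell-r_{\ell-1}$. Lemma~\ref{cover}(a), applied to $(U_\ell,U_{\ell-1},S)$ with $t=m\beta/(2L)$, shows that the average of $D_{\ell-1}$ over the children of a word approaches $D_\ell$ at that word, in expected distance. By convexity and the triangle inequality, so does the average of $D_0$ over the descendants of the word. Fix a codebook for which these finitely many averaged distances are all at most $\eta$.

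For each $\mu_{>j}$, take a maximal coupling of $u_0(M_{\le j},\mu_{>j})$ with a sequence of law $D_j(\mu_{>j})$. Let $\Lambda_j(\cdot|\mu)$ be the law of the second sequence given that the first equals $u_0(\mu)$. This proves 2).
\end{proof}

A uniform $M$ and the kernel $\Lambda_L$ define a joint law of $(M,S^m)$ whose second marginal is $P_S^m$. For each block, Alice draws $M(b)$ from the conditional law given $S(b)$. The messages $M(b)$ are then exactly i.i.d.\ uniform, and
\begin{equation}\label{srcerr}
\Pbb[S(b)\ne u_0(M(b))]\le\eta.
\end{equation}

\subsection{Linking the Codes}
Let $d_\ell=L+1-\ell$. Alice chooses the packets uniformly among the solutions of
\begin{equation}\label{link}
M_\ell(b)=F_\ell(b-d_\ell)\oplus F_\ell(b+d_\ell),\qquad 1\le b\le B,\quad 1\le\ell\le L,
\end{equation}
where $\oplus$ is bitwise addition. The linear map from packets to messages is onto, since the equations can be solved in order of increasing $b$. A uniform preimage of a uniform vector is uniform, so the packets are i.i.d.\ uniform, as Lemma~\ref{channel} requires.

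Using $\Omega$, Bob decodes the packets, evaluates \eqref{link}, and applies $u_0$. Each block involves $2L$ packets, so it is wrong with probability at most $(2L+1)\eta$. By Markov's inequality, more than $\sqrt\eta B$ blocks are wrong with probability at most $(2L+1)\sqrt\eta$.

A checksum removes these errors. Put $\rho=1/m+2\sqrt\eta\log|\Scal|$. At most $2^{\rho n}$ sequences differ from a given one in at most $2\sqrt\eta B$ blocks. Greedy coloring therefore gives a map $\chi$ on $\Scal^n$, with at most $2^{\rho n}$ values, that separates any two distinct sequences this close. Alice sends $(\Omega,\chi(S^n))$ in the remaining channel uses, using an ordinary code with vanishing maximal error probability. At least $\gamma n/2$ uses remain, so this is possible once $\rho<\gamma C/4$. Bob outputs the unique sequence with the right checksum within $\sqrt\eta B$ blocks of his estimate. Hence
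\begin{equation}\label{err}
\Pbb[\hat S^n\ne S^n]\le(2L+1)\sqrt\eta+o(1).
\end{equation}
The code is now complete. It does not depend on $Q^n$, $\pi$, or $j$.

\subsection{Payoff Analysis}
Fix $\pi$ and a pair $(j,Q^n)$ satisfying \eqref{slack}. Write $\mathbf Z=(Z(c))_c$. We couple the system to an ideal one.

Independently for each $c$, use a maximal coupling given $(\Omega,Z(c))$ to replace $F_{\le j}(c)$ by $\bar F_{\le j}(c)$, which is exactly uniform given $(\Omega,Z(c))$. Keep $\bar F_{>j}(c)=F_{>j}(c)$. Define $\bar M$ from $\bar F$ by \eqref{link}, and draw the blocks $\bar S(b)$ independently from $\Lambda_j(\cdot|\bar M(b))$.

Given $\Omega$, the pairs $(F(c),Z(c))$ are independent, because the packets are independent and occupy disjoint channel uses. Consequently,
\begin{equation}\label{ideal}
\text{given $(\Omega,\mathbf Z)$, the packets $\bar F(c)$ are independent and each $\bar F_{\le j}(c)$ is uniform.}
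\end{equation}
Lemma~\ref{channel} gives $\Pbb[\bar M(b)\ne M(b)]\le2L\eta$. By Lemma~\ref{source}, the probability that $\bar M(b)=M(b)$ but $\bar S(b)\ne u_0(M(b))$ is at most $\eta$. Together with \eqref{srcerr}, this gives
\begin{equation}\label{close}
\Pbb[\bar S(b)\ne S(b)]\le(2L+2)\eta.
\end{equation}
Note that $\bar M_{>j}=M_{>j}$. Let $G^n$ be the concatenation of the words $u_j(M_{>j}(b))$, and define $\psi(u)=\min_t\Ebb[\pi(S,t)|U_j=u]$. The next lemma is the core of the proof. It says that in the ideal system Eve does essentially no better than by acting on $G^n$ letter by letter.

\begin{lemma}\label{core}
Condition on $(\Omega,\mathbf Z)$. For every deterministic $\kappa$-attack on $\bar S^n$ and every $\delta>0$,
\[
\Pbb\Big[\sum_{i=1}^n\pi(\bar S_{J_i},T_i)<\sum_{p=1}^n\psi(G_p)-(4L+2)m\kappa-\delta n\Big]\le e^{-n\delta^2/2}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an undisclosed stretch on either side protects a block.} Fix $b$. We claim that $\bar S(b)$ has law $D_j(\bar M_{>j}(b))$ conditionally on
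\begin{equation}\label{genie}
\bar M_{>j}(b)\quad\text{and}\quad\big(\bar M(b'),\bar S(b')\big)\ \text{ for all } b'\notin[b,b+2L].
\end{equation}
For each $\ell\le j$, hide the fields numbered $\ell,\dots,L$ in packet $b+d_\ell$. Let $\Hcal$ be the collection of all other fields of $\bar F$. These $j$ packets are distinct, and only fields $1,\dots,\ell-1$ of packet $b+d_\ell$ belong to $\Hcal$. By \eqref{ideal}, the vector $(\bar F_\ell(b+d_\ell))_{\ell\le j}$ is uniform and independent of $\Hcal$. Each $\bar F_\ell(b-d_\ell)$ belongs to $\Hcal$, so $\bar M_{\le j}(b)$ is uniform given $\Hcal$.

A hidden field $\bar F_{\ell'}(b+d_\ell)$, where $\ell'\ge\ell$, enters only the messages $\bar M_{\ell'}(b+d_\ell\pm d_{\ell'})$. Since $d_{\ell'}\le d_\ell\le L$, these block indices lie in $[b,b+2L]$. The index $b$ occurs only when $\ell'=\ell\le j$. Thus every message in \eqref{genie} is a function of $\Hcal$, and the source blocks in \eqref{genie} are generated from those messages with independent noise. So $\bar M_{\le j}(b)$ is uniform given \eqref{genie}, and the claim follows from Lemma~\ref{source}. Since \eqref{link} is symmetric, the claim also holds with $[b-2L,b]$ in place of $[b,b+2L]$.

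\emph{Step 2: almost every step has such a stretch.} Call a step in block $b$ safe if nothing has yet been disclosed in blocks $b+1,\dots,b+2L$, or nothing in blocks $b-2L,\dots,b-1$. Call a step a merge if both neighbors of its position have already been disclosed. A jump increases the number of maximal disclosed intervals by one, a merge decreases it by one, and other steps leave it unchanged. There are therefore fewer than $\kappa$ merges.

If the step at position $p$ is unsafe, there are previously disclosed positions $p'<p<p''$, both at distance less than $(2L+1)m$ from $p$. The last position of $[p',p'']$ to be disclosed is interior to that interval, so it is a merge. Hence there are at most $(4L+2)m\kappa$ unsafe steps.

\emph{Step 3: concentration.} Condition on values of $\bar S_{J_1},\dots,\bar S_{J_{i-1}}$ and $G_{J_1},\dots,G_{J_i}$. The attack is deterministic, so these values fix $J_1,\dots,J_i$, the action $T_i$, and whether step $i$ is safe. The conditioning event thus simply prescribes $\bar S$ and $G$ at certain fixed positions.

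Suppose that step $i$ is safe and lies in block $b$. The event is then determined by \eqref{genie}, or its mirror image, together with the symbols of block $b$ other than $\bar S_{J_i}$. Since $D_j$ is a product law, Step 1 shows that $\bar S_{J_i}$ has conditional law $P_{S|U_j}(\cdot|G_{J_i})$. Therefore
\[
\xi_i=1\{\text{step $i$ is safe}\}\,\big(\pi(\bar S_{J_i},T_i)-\psi(G_{J_i})\big)
\]
has nonnegative conditional mean, and $|\xi_i|\le1$. Azuma's inequality gives $\Pbb[\sum_i\xi_i<-\delta n]\le e^{-n\delta^2/2}$. Each unsafe step loses at most $1$, so Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider a $\kappa_n$-attack on the real system. Represent Eve's private randomness, and the noise in her observation of the final segment, by an independent variable $\Xi$. Given $(\Omega,\mathbf Z,\Xi)$, the attack is a deterministic function of the checksum and the disclosed symbols.

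Define an advice string to consist of a checksum value, a set of at most $\sqrt\eta B$ blocks, and contents for those blocks. There are at most $2^{2\rho n}$ advice strings. Each defines a deterministic $\kappa_n$-attack on $\bar S^n$: run the real attack with the stated checksum, answer its queries in the listed blocks from the advice, and answer its other queries from $\bar S^n$. By the union bound, the estimate of Lemma~\ref{core} holds for all these attacks at once, except with probability $2^{2\rho n}e^{-n\delta^2/2}$.

By \eqref{close}, except with probability $(2L+2)\sqrt\eta$, the sequences $S^n$ and $\bar S^n$ differ in at most $\sqrt\eta B$ blocks. In that case one advice string reproduces all the positions and actions of the real attack, and the two payoffs differ by at most $\sqrt\eta$.

By Lemma~\ref{source}, convexity, and Markov's inequality, the type of $G^n$ is within $\sqrt\eta$ of $P_{U_j}$ except with probability $\sqrt\eta$. In that case $\frac1n\sum_p\psi(G_p)\ge\phi(U_j)-\sqrt\eta$.

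Combining these facts, the real payoff is at least
\[
\phi(U_j)-\delta-2\sqrt\eta-(4L+2)m\kappa_n/n,
\]
except with probability $(2L+3)\sqrt\eta+2^{2\rho n}e^{-n\delta^2/2}$. Take $\delta=\eps/4$. Fix $m$ so large that $(2L+3)\sqrt\eta<\eps/2$ and $\rho<\min\{\gamma C/4,\delta^2/8\}$, and let $n\to\infty$. None of the error terms depends on $Q^n$, $\pi$, or the attack. Reliability follows from \eqref{err}.
\end{proof}

It remains to prove the covering lemma. This is a standard estimate \cite{Synthesis}, and we include the argument because we need it to be uniform over channels.

\begin{lemma}[Soft covering]\label{cover}
Let $(V_i,W_i,Z_i)$, $i=1,\dots,k$, be independent triples, with $V_i\in\mathcal V$ and $W_i\in\mathcal W$. Draw $N_0$ independent copies of $V^k$, and for each of them $N_1$ conditionally independent copies of $W^k$. Let $\hat P$ be the average of $P_{Z^k|V^k,W^k}$ over the $N_0N_1$ pairs. There is a constant $v$, depending only on $|\mathcal V|$ and $|\mathcal W|$, such that $\Ebb\|\hat P-P^*\|\le vk/t^2+2^{-t/2}$ for $t>0$ in each of these cases:
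\begin{itemize}
\item[(a)] $N_0=1$, $\log N_1\ge\sum_iI(W_i;Z_i|V_i)+2t$, and $P^*=P_{Z^k|V^k}$ at the drawn $V^k$;
\item[(b)] $\log N_0\ge\sum_iI(V_i;Z_i)+2t$, $\log(N_0N_1)\ge\sum_iI(V_i,W_i;Z_i)+2t$, and $P^*=P_{Z^k}$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (a), condition on $V^k$ when taking means and variances of $\hat P$. In both cases $\hat P$ has mean $P^*$. Write $\hat P=\hat P_1+\hat P_2$, where $\hat P_1(z^k)$ keeps the terms for which the information density belonging to each sum in the hypothesis exceeds that sum by at most $t$.

Each single-letter density is a difference of log-probabilities of $V_i$, $W_i$, or the pair, for example $\log P(W_i|V_i,Z_i)-\log P(W_i|V_i)$. Since $x\log^2x$ is bounded on $[0,1]$, its variance is bounded in terms of $|\mathcal V|$ and $|\mathcal W|$. By Chebyshev's inequality, the expected mass of $\hat P_2$ is at most $vk/t^2$. This bounds its contribution to the distance.

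In case (a), $\hat P_1(z^k)$ is an average of $N_1$ independent terms, each bounded by $2^{-t}N_1P^*(z^k)$ and of mean at most $P^*(z^k)$. Its variance is at most $2^{-t}P^*(z^k)^2$. In case (b), the diagonal terms contribute at most the same amount. Different clouds are independent. Distinct satellites of a common cloud contribute at most
\[
N_0^{-1}\,\Ebb\big[P(z^k|V^k)^2\,1\{P(z^k|V^k)\le2^{-t}N_0P^*(z^k)\}\big]\le2^{-t}P^*(z^k)^2.
\]
In both cases $\frac12\sum_{z^k}(\operatorname{Var}\hat P_1(z^k))^{1/2}\le2^{-t/2}$, which bounds the contribution of $\hat P_1$.
\end{proof}

\section{Example}
We now give two settings in which one chain of auxiliary variables is best at every level. Define
\[
\Phi(r)=\max\{\phi(U):H(S|U)\le r\},\qquad r\ge0.
\]
This is the value of a finite linear program \cite[Sec.~IV-B]{SC}. It is continuous, concave, nondecreasing, and piecewise linear with finitely many corners, among which we count $r=0$. For Hamming distortion, \cite[Thm.~2]{SC} gives $\Phi(r)=\min\{f(r),1-p^*\}$, where $p^*=\max_sP_S(s)$ and $f$ interpolates the points $(\log k,1-1/k)$, $k\ge1$, linearly.

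\begin{thm}\label{refine}
Suppose that $\pi$ is Hamming distortion or that $|\Scal|=2$. Fix $P_VP_{W|V}P_{X|W}$, $\kappa_n$, and $\eps$ as in Theorem~\ref{main}. For all large $n$, one code with error probability at most $\eps$ $(\kappa_n,\eps)$-guarantees $\Phi(\Delta(Q^n))$ against every $Q^n$.
\end{thm}
\begin{proof}
It suffices to find a Markov chain $S-U^{(0)}-\dots-U^{(N)}$ that attains the successive corners of $\Phi$. Indeed, let $\omega$ be independent and uniform on $\{0,1/g,\dots,1-1/g\}$. The variables $(\omega,U^{(\lfloor x+\omega\rfloor)})$, for $x=0,1/g,\dots,N$, form a Markov chain. They attain points that divide each segment between corners into $g$ equal parts. Apply Theorem~\ref{main} with $g$ large.

\emph{Hamming distortion.} Let $k=\lfloor1/p^*\rfloor$. Lay half-open intervals of lengths $P_S(s)/p^*$ end to end. Let $A'$ be the set of letters whose intervals meet a uniformly shifted copy of $\mathbb Z$. Then $|A'|\in\{k,k+1\}$ and $\Pbb[s\in A']=P_S(s)/p^*$. Define a random set $A$ by
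\[
\Pbb[S=s,A=a]=p^*\,\Pbb[A'=a]\,1\{s\in a\}.
\]
Given $A$, the source is uniform on $A$, so $(H(S|A),\phi(A))$ lies on the graph of $f$. The set always contains a most likely letter, so $\phi(A)=1-p^*$. This is the last corner.

Now shrink the set to sizes $k,k-1,\dots,1$ by deleting uniformly chosen elements other than $S$. Given all the sets produced so far, $S$ is uniform on the current one. These histories form the required chain and attain the other corners.

\emph{Binary source.} We use concavification over posteriors, as in costly persuasion \cite{GK}. Each corner is the unique maximizer of $\Phi(r)-\lambda r$ for some $\lambda>0$. It is attained by any law of the posterior $q=\Pbb[S=1|U]$ that has mean $P_S(1)$ and maximizes the expectation of
\[
\Gamma_\lambda(q)=\min_t\,[(1-q)\pi(0,t)+q\pi(1,t)]-\lambda h(q).
\]
There is a maximizing law with at most two atoms $q_0\le q_1$. By optimality, $\Gamma_\lambda$ lies on or below its chord over $[q_0,q_1]$. If $\lambda'>\lambda$, strict concavity of $h$ puts $\Gamma_{\lambda'}$ strictly below its own chord on $(q_0,q_1)$. The optimal atoms $q_0'\le P_S(1)\le q_1'$ for $\lambda'$ must avoid that open interval, so $[q_0,q_1]\subseteq[q_0',q_1']$. A further observation can therefore split each of the posteriors $q_0,q_1$ into $q_0',q_1'$. Repeating this from the last corner to the first produces the chain.
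\end{proof}

Recall that Bob is \emph{less noisy} than a channel with output $Z$ if $I(V;Y)\ge I(V;Z)$ whenever $V-X-(Y,Z)$. In that case every Markov chain $V'-W'-W-X-(Y,Z)$ satisfies
\begin{equation}\label{LN}
I(W';Y|V')-I(W';Z|V')\le I(W;Y)-I(W;Z).
\end{equation}
Indeed, the right side minus the left is $[I(V';Y)-I(V';Z)]+[I(W;Y|W')-I(W;Z|W')]$.

\begin{cor}\label{sym}
Suppose that $\pi$ is Hamming distortion or that $|\Scal|=2$, and that Bob's channel is binary-input and output-symmetric. Consider all sequences of binary-input output-symmetric channels $Q_i$, with capacities $C(Q_i)$, such that Bob is less noisy than each $Q_i$. In the sense of Theorem~\ref{refine}, one code guarantees
\[
\Phi\Big(C-\frac1n\sum_{i=1}^nC(Q_i)\Big)
\]
against all of them. No code with vanishing error probability does asymptotically better, even if it is designed for one such $Q^n$ and one fixed order.
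\end{cor}
\begin{proof}
Use Theorem~\ref{refine} with $V$ constant and $W=X$ uniform. For the converse, relabel the source so that the order is $J_i=i$. By \eqref{LN}, $I(X;Y)-I(X;Z_i)$ is concave in $P_X$. By symmetry its maximum is $C-C(Q_i)$. Now apply Lemma~\ref{conv} below, bounding each summand by \eqref{LN} with $W=X$.
\end{proof}

\subsection*{Discussion of Corollary~\ref{sym}}
Take a $\mathrm{Bern}(p)$ source with $p\le\frac12$, Hamming distortion, and a $\mathrm{BSC}(p_1)$ for Bob with $p_1<\frac12$ and $h(p)<1-h(p_1)$. One code attains the optimal payoff
\[
\min\Big\{p,\ \frac{h(p_2)-h(p_1)}2\Big\}
\]
against $\mathrm{BSC}(p_2)$ for every $p_2\in[p_1,\frac12]$. At the point $p=0.4$, $p_1=0$, $p_2=0.3$ discussed in \cite{SSCP}, this equals $0.4$, the payoff against an eavesdropper who receives nothing.

The bound of \cite[Thm.~2]{SSCP} is below $0.37$ at that point. To see this, write $H(X|V)=h(x)$ with $x\le\frac12$, and $r=H(S|U)$. By \eqref{old}, \eqref{LN}, and Mrs.~Gerber's lemma \cite{EGK},
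\[
r<h(x)-h(0.3+0.4x)+h(0.3),\qquad h(0.4)-r<1-h(x).
\]
Adding these gives $x<0.07$, and hence $r<0.37$. The right side of \eqref{recover} is at most $h(0.3)$, so $1-\alpha\ge(h(0.4)-h(0.3))/(h(0.4)-r)$. Since $\phi(U)\le r/2$, the shortfall from $0.4$ is at least $(1-\alpha)(0.4-r/2)>0.03$.

\section{Upper Bounds}
Our converses start from the following lemma, which combines the arguments of \cite{Cuff2010} and \cite{CK}. For one time-invariant channel it corresponds to the upper bound stated in \cite[Thm.~8]{SSCP}.

\begin{lemma}\label{conv}
Fix $Q^n$ and a code with error probability at most $\eps$, and put $\eps'=1/n+\eps\log|\Scal|$. Let $\tau$ be an independent uniform time index, and define
\[
S=S_\tau,\qquad U=(\tau,S^{\tau-1},Z^n),\qquad V_i=(Y^{i-1},Z_{i+1}^n),\qquad W_i=(S^n,V_i).
\]
The smallest expected payoff over attacks with $J_i=i$ is $\phi(U)$, and
\[
H(S)\le\frac1n\sum_iI(W_i;Y_i)+\eps',\qquad
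H(S|U)\le\frac1n\sum_i\big[I(W_i;Y_i|V_i)-I(W_i;Z_i|V_i)\big]+\eps'.
\]
\end{lemma}
\begin{proof}
The statement about the payoff is the definition of $\phi$. Fano's inequality gives $nH(S)\le I(S^n;Y^n)+n\eps'$, and $I(S^n;Y^n)\le\sum_iI(W_i;Y_i)$. It also gives
\[
nH(S|U)=H(S^n|Z^n)\le I(S^n;Y^n)-I(S^n;Z^n)+n\eps'.
\]
By the Csisz\'ar sum identity \cite{CK}, the difference on the right equals $\sum_i[I(S^n;Y_i|V_i)-I(S^n;Z_i|V_i)]$.
\end{proof}

\begin{thm}\label{region}
Let $Q^{(1)},\dots,Q^{(K)}$ have outputs $Z^{(1)},\dots,Z^{(K)}$. Suppose that, for each $j\ge2$, $Q^{(j)}$ is a degraded version of $Q^{(j-1)}$ and Bob is less noisy than $Q^{(j)}$. Then the achievable and robustly achievable vectors coincide. They form the closure of the set of $(\Pi_1,\dots,\Pi_K)$ such that
\begin{align*}
H(S)&\le I(W;Y),\\
H(S|U_1)&\le[I(W;Y|V)-I(W;Z^{(1)}|V)]^+,\\
H(S|U_j)&\le I(W;Y)-I(W;Z^{(j)}),&&2\le j\le K,\\
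\Pi_j&\le\min_{t(u)}\Ebb[\pi_j(S,t(U_j))],&&1\le j\le K,
\end{align*}
for some $P_VP_{W|V}P_{X|W}$ and some Markov chain $S-U_1-\dots-U_K$.
\end{thm}
\begin{proof}
Robust achievability follows from Theorem~\ref{main}.

For the converse only the marginal channels matter, so we may take the degradation to be physical. We may also append to each $Z^{(j)}$ all the later outputs, which gives an equivalent channel. Then $Z^{(j+1)}$ is a function of $Z^{(j)}$.

Apply Lemma~\ref{conv} to each channel, obtaining $U_j$, $V_i^{(j)}$, and $W_i^{(j)}$. Each $U_{j+1}$ is a function of $U_j$, which gives the Markov chain. Put $V=(\tau,V^{(1)}_\tau)$, $W=(\tau,W^{(1)}_\tau)$, and $X=X_\tau$. The first two inequalities hold up to $\eps'$. So does the third, by \eqref{LN} with $V'=(\tau,V_\tau^{(j)})$ and $W'=(\tau,W_\tau^{(j)})$, both of which are functions of $W$. The payoff inequalities hold up to $\eps$.

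It remains to remove the slack from the entropy constraints. Apply (P2) with $\lambda'=\eps'/(C-H(S))$. The first inequality now holds exactly, and the next two hold up to some $\eps''$ that vanishes with $\eps'$. The indices with $H(S|U_j)\le\sqrt{\eps''}$ form an initial segment. Replace those $U_j$ by $S$, at a payoff cost that vanishes by continuity of $\Phi$ at zero. Finally apply (P1) with $\lambda=\sqrt{\eps''}$, which lowers each remaining $H(S|U_j)$ by at least $\eps''$. All entropy constraints now hold, and the total payoff loss vanishes as $n\to\infty$ and $\eps\to0$.
\end{proof}

The Markov constraint in Theorem~\ref{region} costs nothing in the settings of Theorem~\ref{refine}. The next theorem finds its cost in the worst case.

\begin{thm}\label{factor}
(a) Fix $\pi$, a distribution $P_VP_{W|V}P_{X|W}$ with $H(S)\le I(W;Y)$, and any $K$ time-invariant channels. If $R_j$ is the value of $\Delta$ for channel $j$, then $(\Phi(R_j)/K)_{j\le K}$ is robustly achievable.

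(b) For every $K$ and $\theta>0$ there are a source, a value function, a noiseless channel for Bob, and $K$ erasure channels for Eve with the following properties. With $R_j$ computed for constant $V$ and uniform $W=X$, the best payoff against channel $j$ alone is $\Phi(R_j)>0$. Every achievable vector has $\Pi_j\le(1/K+\theta)\Phi(R_j)$ for some $j$.
\end{thm}
\begin{proof}
(a) Order the channels so that $R_1\le\dots\le R_K$, and let $U_j^*$ attain $\Phi(R_j)$. Let $E$ be independent and uniform on $\{1,\dots,K\}$. Put $U_j=(E,U_E^*)$ if $E\le j$, and $U_j=(E,S)$ otherwise. This is a Markov chain with $H(S|U_j)\le R_j$ and $\phi(U_j)\ge\Phi(R_j)/K$. Apply Theorem~\ref{main}.

(b) Fix a small $x>0$. Choose integers $k_j$ with $k_1\ge1/x$ such that $R_j=\log k_j$ satisfies $R_{j+1}\ge R_j/x^2$. Let $g$ be large. The free product $\mathbb Z_{k_1}*\dots*\mathbb Z_{k_K}$ is residually finite \cite{Gruenberg}. It therefore has a finite quotient $\Scal$ in which no nonempty reduced word of length at most $g$ is the identity. Let $S$ be uniform on $\Scal$. Call the left cosets of the $j$th factor $j$-cells. They partition $\Scal$ into sets of size $k_j$.

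Eve's action marks one point in every cell. For each $j$, she pays $k_j\sqrt{R_j}$ if $S$ is the marked point of its $j$-cell. We omit the rescaling of $\pi$ to $[0,1]$, which does not affect ratios. For a law $q$ on $\Scal$, define the concave function
\[
\zeta_j(q)=\sum_{j\text{-cells }D}k_j\min_{s\in D}q(s),
\]
and let $\zeta_j(U)=\Ebb[\zeta_j(P_{S|U})]$. Then $\phi(U)=\sum_j\sqrt{R_j}\,\zeta_j(U)$. Revealing the $j$-cell shows that $\Phi(R_j)\ge\sqrt{R_j}$.

Let Bob's channel be noiseless with $|\Xcal|>|\Scal|$, and let channel $j$ erase with probability $R_j/\log|\Xcal|$. By Theorem~\ref{region} and \eqref{LN}, the optimum against channel $j$ alone is $\Phi(R_j)$. For simultaneous payoffs, the same results show that it suffices to bound $\phi(U_j)$ over chains with $H(S|U_j)\le R_j$.

A portion $\zeta_i(q)$ of $q$ is a mixture of uniform laws on $i$-cells, so $\zeta_i(q)\le\min\{1,H(q)/R_i\}$. Using the first bound for $i<j$ and the second for $i>j$ gives
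\begin{equation}\label{ratio}
\phi(U_j)/\sqrt{R_j}\le\zeta_j(U_j)+Kx\le\zeta_j(U_K)+Kx,
\end{equation}
where the last step uses concavity and the Markov property.

Next, let $A\subseteq\Scal$ have at most $g$ points. The incidence graph between $A$ and the cells contained in $A$ is a forest, because a cycle would give a reduced word of length at most $g$ equal to the identity. Counting edges gives $\sum_{D\subseteq A}(|D|-1)\le|A|$, and so $\sum_{D\subseteq A}|D|\le|A|/(1-x)$. For arbitrary $A$, the last sum is at most $K|A|$. Apply these bounds to $A=\{s:q(s)>y\}$, for $y\ge1/g$ and $y<1/g$ respectively, and integrate over $y$:
\[
\sum_j\zeta_j(q)\le\frac1{1-x}+K\sum_s\min\{q(s),1/g\}\le\frac1{1-x}+K\Big(g^{-1/2}+\frac{2H(q)}{\log g}\Big).
\]
For the last inequality, note that fewer than $\sqrt g$ letters have $q(s)>g^{-1/2}$, and the others have total mass at most $2H(q)/\log g$. Averaging \eqref{ratio} over $j$ now yields
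\[
\min_j\frac{\phi(U_j)}{\Phi(R_j)}\le\frac1{K(1-x)}+Kx+g^{-1/2}+\frac{2R_K}{\log g}.
\]
Choose $x$ small and then $g$ large.
\end{proof}

Finally, the condition $\kappa_n=o(n)$ in Theorem~\ref{main} cannot be relaxed, even for one known channel.

\begin{thm}\label{jumps}
Let $S=(A,B)$ be two independent fair bits. Let Bob's channel be noiseless with $|\Xcal|=8$, and let Eve's channel erase with probability $1/3$. Eve's action is a map $t:\{0,1\}\to\{0,1\}$, and $\pi(S,t)=1\{t(A)\ne B\}$. The payoff $1/2$ is robustly achievable. However, for $0<\delta\le1/12$ and any codes with vanishing error probability, some $\delta n$-attack has expected payoff at most $1/2-\delta/12+o(1)$.
\end{thm}
\begin{proof}
For achievability, use Theorem~\ref{main} with $V$ constant, $W=X$ uniform, and $U_1=A$. Then $\Delta=1=H(S|A)$ and $\phi(A)=1/2$.

For the converse, let $G$ be any function of $S^n$. The chain rule gives
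\[
H(X^n|Z^n,G)\le\sum_iH(X_i|X^{i-1},Z_i,G)=\tfrac13H(X^n|G).
\]
Fano's inequality gives $H(S^n|X^n)=o(n)$, and hence $H(X^n|A^n)\le2n+o(n)$. Put $e=H(S^n|Z^n)/n$. Taking $G$ constant shows that $e\le1+o(1)$. Taking $G=A^n$ shows that $H(S^n|Z^n,A^n)\le2n/3+o(n)$, so
\[
H(A^n|Z^n)\ge n(e-2/3)-o(n).
\]
For any set $P$ of at most $\delta n$ positions, conditioning on $S_P$ removes at most $2\delta n$ bits. Hence some $p\notin P$ has $H(A_p|Z^n,S_P)\ge e-2/3-2\delta-o(1)$.

Eve chooses her first $\lfloor\delta n\rfloor-1$ positions by this rule, with $P$ the set chosen so far. She takes the remaining positions from left to right, which adds at most one jump. This order depends only on the code.

Let $O_i=(Z^n,S_{J_1},\dots,S_{J_{i-1}})$. Since $\min\{q,1-q\}\le h(q)/2$, her best action in step $i$ costs at most $\frac12H(B_{J_i}|A_{J_i},O_i)$ on average. By the chain rule, the expected payoff is at most
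\[
\frac12\Big(e-\frac1n\sum_iH(A_{J_i}|O_i)\Big)\le\frac12\Big(e-\delta\big(e-\tfrac23-2\delta\big)\Big)+o(1)\le\frac12-\frac\delta{12}+o(1).\qedhere
\]
\end{proof}

\section{Conclusion}
Linking a layered source code to a layered wiretap code through \eqref{link} gives a system whose payoff adjusts to the eavesdropper who is actually present. For Hamming distortion or binary sources over the symmetric channels of Corollary~\ref{sym}, ignorance of her channel and a budget of $o(n)$ jumps cost nothing. Theorems~\ref{factor} and~\ref{jumps} show that other value functions, or a linear number of jumps, can force a loss. We have not determined the payoff region for general families of channels, the payoff under unrestricted orders, or the effect of letting Eve adapt her channel during transmission.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
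\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{Yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{Cuff2010} P. Cuff, ``A framework for partial secrecy,'' in \emph{Proc. IEEE GLOBECOM}, 2010. arXiv:1008.0602.
\bibitem{SC} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014. arXiv:1305.3905.
\bibitem{SSCP} C. Schieler, E. C. Song, P. Cuff, and H. V. Poor, ``Source-channel secrecy with causal disclosure,'' in \emph{Proc. Allerton Conf.}, 2012. arXiv:1210.1549.
\bibitem{Hybrid} E. C. Song, P. Cuff, and H. V. Poor, ``Joint source-channel secrecy using hybrid coding,'' in \emph{Proc. IEEE ISIT}, 2015. arXiv:1504.05538.
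\bibitem{LLB} H. D. Ly, T. Liu, and Y. Blankenship, ``Security embedding codes,'' arXiv:1102.1475, 2011.
\bibitem{KYO} D. Kobayashi, H. Yamamoto, and T. Ogawa, ``Secure multiplex coding to attain the channel capacity in wiretap channels,'' arXiv:cs/0509047, 2005.
\bibitem{Ahlswede} R. Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{Synthesis} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ChiaElGamal} Y.-K. Chia and A. El Gamal, ``Wiretap channel with causal state information,'' arXiv:1001.2327, 2010.
\bibitem{Foschini} G. J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol. 1, 1996.
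\bibitem{ES} P. Erd\H{o}s and G. Szekeres, ``A combinatorial problem in geometry,'' \emph{Compositio Math.}, vol. 2, 1935.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{GK} M. Gentzkow and E. Kamenica, ``Costly persuasion,'' \emph{Amer. Econ. Rev.}, vol. 104, 2014.
\bibitem{Gruenberg} K. W. Gruenberg, ``Residual properties of infinite soluble groups,'' \emph{Proc. London Math. Soc.}, ser. 3, vol. 7, 1957.
\end{thebibliography}

\end{document}
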